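# When Does a Reinitialized Ticket Win? A Sharp Threshold for Training Pruned Neural Networks: One-hidden-layer Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantees for pruned one-hidden-layer ReLU networks in the oracle-learner model start from a tensor initialization that is already close to the oracle. This paper asks whether the correct mask can replace that initialization. Let the network have $d$ inputs and $K$ neurons, and keep a fraction $p$ of its weights. For regular masks with $\max\{K^{-1},d^{-1/2}\}\ll p\ll K^{-1/2}$, gradient flow from a random initialization recovers a random oracle with probability
$$\exp\Big(-K\,\Phi\big(-\sqrt{d/(pK^2)}\big)\Big)+o(1),$$
where $\Phi$ is the standard normal distribution function. Hence there is a sharp threshold at $p_c=d/(2K^2\log K)$. Below it, the mask alone is enough. Above it, the flow converges to one of $2^K-1$ spurious local minima, and we compute its generalization error to leading order. Keeping the signs of the oracle weights restores exact recovery.

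## 1 Introduction

The Lottery Ticket Hypothesis (LTH) [3] describes a winning ticket as a sub-network together with its initialization. The role of the initialization is disputed. Random reinitialization destroys the advantage of the ticket in the experiments of [3], but does little harm in those of [4].

Zhang [1, Chapter 6], following [2], studies pruning in an oracle-learner model. A pruned ReLU network generates the labels, and a learner of the same width is given an accurate mask. Pruning is shown to enlarge the convex region around the oracle. The analysis starts within distance $O(K^{-2})$ of the oracle, from a point supplied by a tensor method. A random initialization is at distance about $\sqrt{2K}$, so that theory does not apply to a reinitialized ticket.

This paper asks *how far a network must be pruned before its mask alone leads gradient descent to the oracle*.

**Contributions**:

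1. **Success probability and sharp threshold.** We find the limiting probability that a reinitialized ticket recovers the oracle. It drops from one to zero at $p_c=d/(2K^2\log K)$.

2. **Characterization of the losing tickets.** Each of the $2^K$ ways of reversing oracle neurons gives a strict local minimum. The flow converges to one of them, and an explicit statistic of the initialization predicts which neurons are reversed.

3. **Justification of sign-preserving initialization.** An initialization with the oracle's signs and fresh magnitudes wins on both sides of the threshold.

4. **Learning without tensor initialization.** Up to and at the threshold, gradient descent with polynomially many samples has the same outcome as the flow.

### 1.1 Related Work

**Winning tickets and signs.** Experiments indicate that the signs carry the useful part of a ticket's initialization [5, 7]. The supporting theorems in [6, 7] treat one hidden neuron. Sparse networks can have spurious minima and valleys [8], but their existence does not tell how often training reaches them.

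**Spurious minima of dense networks.** Ref. [9] certifies spurious minima for $6\le K\le20$ and estimates numerically how often they are reached. Ref. [10] analyzes symmetric families for large $K$, and leaves open why random initialization favors some of them. Ref. [11] describes minima in which anti-aligned neurons are compensated by the other neurons. The minima in Theorem 1 are a sparse counterpart of that mechanism.

**Convergence from random initialization.** Global analyses cover one shared filter with disjoint patches [12] and two neurons [13]. For growing width, [14, 15] use an over-parameterized learner and an even target activation. Ref. [15] notes that evenness removes the problem of neurons starting in the wrong hemisphere, which is the problem studied here. To our knowledge, no earlier work determines the success probability for an exactly parameterized ReLU network of growing width, pruned or dense.

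## 2 Problem Formulation

The input is $x\sim\mathcal N(0,I_d)$ and the label is $y=g(x;W^*)$, where
$$g(x;W)=\frac1K\sum_{j=1}^K\phi(w_j^Tx),\qquad \phi(z)=\max\{z,0\}.$$
The oracle and the learner share a mask $M\in\{0,1\}^{d\times K}$. Let $S_j$ be the set of inputs of neuron $j$, let $P_j$ be the coordinate projection onto $S_j$, and let $T_i$ be the set of neurons that use input $i$. All matrices, gradients and Hessians are taken in the space $\{W:M\odot W=W\}$. The generalization error is
$$f(W)=\tfrac12\,\mathbb E\,\big(g(x;W)-y\big)^2 .$$

**Assumption 1 (Regular mask).** Every neuron has fan-in $|S_j|=r=pd$, every input has fan-out $|T_i|=D=pK$, and $|S_j\cap S_k|\le2pr$ for $j\ne k$. Moreover, for a sufficiently large absolute constant $C_0$,
$$\varepsilon:=\max\Big\{\frac1{pK},\ \frac1{p^2d},\ p^2K\Big\}^{1/2}\le(\log d)^{-C_0}.$$

Such masks exist whenever $1/p$ is an integer dividing $K$ and $d$. Cut the inputs into $r$ blocks of size $1/p$. In each block, split the neurons at random into equal groups, one for each input. Each overlap is then binomial with mean at most $pr$, so Chernoff's bound gives the overlap condition.

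**Assumption 2 (Random oracle).** The columns $w_j^*$ are independent, and $w_j^*$ is uniform on the unit sphere of $\mathbb R^{S_j}$.

A *random initialization* $U=[u_1,\dots,u_K]$ is an independent copy of $W^*$. Both assumptions hold throughout, and all limits are taken as $d\to\infty$.

## 3 Algorithm and Theoretical Results

We use the masked gradient descent of [1], with zero momentum and no tensor step.

> **Algorithm 1 (Masked gradient descent).** Set $W^{(0)}=U$. At step $t$, form the empirical risk $\hat f_t$ of a fresh batch of samples, and set
> $$W^{(t+1)}=W^{(t)}-4K^2\eta\, M\odot\nabla\hat f_t(W^{(t)}).$$

The factor $4K^2$ only fixes the unit of time. The corresponding gradient flow is
$$\dot W=-\nabla L(W),\qquad W(0)=U,\qquad L:=4K^2f. \tag{1}$$

### 3.1 Geometric Structure

For $s\in\{\pm1\}^K$, let $n(s)$ be the number of negative entries.

**Theorem 1 (Local minima).** *With probability $1-o(1)$, for every $s\in\{\pm1\}^K$ the risk has a local minimizer $W^s$ with positive definite Hessian such that*
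$$\max_j\|w^s_j-s_jw_j^*\|\le\varepsilon^{1/4},\qquad f(W^s)=(1+o(1))\,\frac{n(s)}{2pK^3},$$
*uniformly in $s$. For $s=(1,\dots,1)$ we have $W^s=W^*$.*

**Remark 1.1 (Why reversed neurons are stable)**: Reversing a neuron changes the output by a linear function. On each input, the other $D-1$ neurons share the correction, so it costs only $O(1/D)$ in $L$.

### 3.2 Convergence Analysis with Random Initialization

Define
$$\xi_j=u_j^Tw_j^*+\frac1D,\qquad \mu=\frac1D+\frac1{\sqrt r},\qquad m=K\,\Phi\Big(-\sqrt{\frac d{pK^2}}\Big).$$

**Theorem 2 (Convergence).** *With probability $1-o(1)$, the flow (1) from a random initialization converges to some $W^s$, with $\|W(t)-W^s\|_F\le e^{-(t-\log^3d)/4}$ for $t\ge\log^3d$, and*
$$s_j=\operatorname{sign}\xi_j\quad\text{for every } j \text{ with } |\xi_j|\ge\varepsilon^{1/8}\mu. \tag{2}$$
*Moreover,*
$$\Pr\{W(t)\to W^*\}=e^{-m}+o(1). \tag{3}$$
*If $m\to\infty$, the limit has generalization error $(1+o(1))\,m/(2pK^3)$ with probability $1-o(1)$.*

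**Corollary 1 (Sharp threshold).** *Let $p_c=d/(2K^2\log K)$ and fix $\delta>0$. The probability in (3) tends to one if $p\le p_c$, and to zero if $p\ge(1+\delta)p_c$.*

**Remark 2.1 (Origin of the threshold)**: The linear part of the network is fitted first, and the $D$ weights on each input share that correction equally. This moves neuron $j$ toward $w_j^*$ by about $1/D$. The push competes with the initial overlap, whose standard deviation is $1/\sqrt r$. All $K$ neurons take the correct side when $\sqrt r/D$ exceeds $\sqrt{2\log K}$.

**Remark 2.2 (Range of parameters)**: Let $d=K^a$ with $a>1$. The threshold lies inside the range of Assumption 1 when $4/3<a<3/2$. For example, $a=1.4$ allows $K^{-0.7}\ll p\ll K^{-0.5}$ and gives $p_c=K^{-0.6}/(2\log K)$. For $a\ge3/2$ the ticket wins throughout the range, and for $a\le4/3$ it loses throughout.

**Corollary 2 (Signs are enough).** *The flow started from $\operatorname{sign}(W^*)\odot|U|$ converges to $W^*$ with probability $1-o(1)$.*

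This initialization has the same distribution as $U$. Above $p_c$, two tickets with the same mask and the same weight distribution therefore have opposite outcomes.

**Theorem 3 (Finite samples).** *Suppose $m=O(1)$. For each $A\ge2$ there is an integer $A'$ with the following property. Run Algorithm 1 from a random initialization for $\lfloor\eta^{-1}\log^3d\rfloor$ steps, with $\eta=d^{-A'}$ and batches of size $d^{2A'}$. With probability $1-o(1)$, its output is within Frobenius distance $4d^{-A}$ of the limit of the flow started from the same point.*

### 3.3 Sketch of Proofs and Technical Novelty

The risk splits into a linear term, a term for the mean output, one term per neuron, and small cross terms. Splitting ReLU into its linear and even parts is standard, and the division into search and descent phases follows [16]. Three difficulties remain.

First, the linear and mean terms couple the neurons strongly, at rates $D$ and $K$. An energy estimate applied to each input separately shows that the linear term exerts a small total force on every neuron (Lemma 3). Second, locating the threshold requires every overlap to accuracy $o(\mu)$, which is much smaller than that force (Lemma 5). Third, a neuron that is slow to choose a side shrinks toward the non-smooth point $0$. Lemma 6 shows that no neuron is too slow. It adapts the two-point coupling of [17] to a setting in which the other neurons are far from any saddle.

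## 4 Summary

For the pruned oracle-learner model, this paper determines when a ticket needs its initialization, with what probability reinitialization succeeds, and how much a failure costs. The results are asymptotic, and no experiments were run. They assume a regular mask in the stated density range, a random unit-norm oracle and a fixed output layer. In particular, they do not cover constant $p$. The sample size in Theorem 3 is not optimized and does not compete with the local bound in [1].

## Appendix A: Roadmap and Notations

Appendix B contains the estimates that do not involve time. Appendix C follows the flow until every neuron is near $\pm w_j^*$. Appendix D treats the final convergence, and Appendix E proves the theorems.

Let $\ell=\log d$, $c=2/\pi$ and $b=1-c\approx0.363$. We write $A_1\lesssim A_2$, or $A_1=\tilde O(A_2)$, if $|A_1|\le C\ell^CA_2$ for an absolute constant $C$ that does not depend on $C_0$. The constant $C_0$ is chosen last, so $\tilde O(\varepsilon^a)=o(1)$ for each of the finitely many exponents $a>0$ that occur. Put $\|Z\|_\star=\sqrt r\max_{i,j}|Z_{ij}|$. Assumption 1 gives
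$$1/D\le\varepsilon^2,\quad pD\le\varepsilon^2,\quad D/r\le\varepsilon^4,\quad \mu\le2\varepsilon^2,\quad K\le d,\quad \varepsilon\ge d^{-1/2}.$$

**The risk.** Let $\rho_j=\|w_j\|$, $\bar w_j=w_j/\rho_j$, $\theta_j=\arcsin\langle\bar w_j,w_j^*\rangle$, and
$$h=\sum_j(w_j-w_j^*),\qquad \nu=c\Big(K-\sum_j\rho_j\Big).$$
If $\sigma$ is the cosine of the angle between $w$ and $w'$, the arc-cosine formula [18] gives
$$\kappa(w,w'):=\operatorname{Cov}(|w^Tx|,|w'^Tx|)=c\|w\|\|w'\|\big(\sqrt{1-\sigma^2}+\sigma\arcsin\sigma-1\big).$$
We have $\phi(z)=(z+|z|)/2$, and odd functions are orthogonal to even ones. Hence
$$L=\frac12\|h\|^2+\frac{\nu^2}{2c}+\sum_jV_j(w_j)+X(W), \tag{4}$$
where $V_j(w)=\frac b2(\|w\|^2+1)-\kappa(w,w_j^*)$ and
$$X=\frac12\sum_{j\ne k}\big[\kappa(w_j,w_k)-2\kappa(w_j,w_k^*)+\kappa(w_j^*,w_k^*)\big].$$
With $\nu$ held fixed, differentiation gives
$$\nabla^2(V_j-\nu\|\cdot\|)=bI-\rho_j^{-1}\big[c\cos\theta_j\,v_jv_j^T+(c\cos\theta_j-c+\nu)(I-\bar w_j\bar w_j^T)\big]. \tag{5}$$
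Here $v_j$ is the unit vector along $(I-\bar w_j\bar w_j^T)w_j^*$. This Hessian is continuous for $w_j\ne0$, including where $\cos\theta_j=0$.

**The flow.** Let $H(\theta)=c(\cos\theta+\theta\sin\theta-1)$. On $[-\pi/2,\pi/2]$,
$$H'(\theta)=c\theta\cos\theta,\qquad 0\le H\le\min\{b,\theta^2\},\qquad b-H\le(\pi/2-|\theta|)^2 .$$
Put $H_j=H(\theta_j)$, $\bar H=K^{-1}\sum_jH_j$, $\zeta=\nu-b+\bar H$, $R=\nabla X$ and $F_j=-P_jh-R_j$. Then (1) reads
$$\dot w_j=c\theta_jw_j^*-\lambda_jw_j+F_j,\qquad \rho_j\lambda_j=b(\rho_j-1)+\bar H-\zeta+c(1-\cos\theta_j). \tag{6}$$
Its radial and angular parts give, for almost every time,
$$\dot\rho_j=b(1-\rho_j)+H_j-\bar H+\zeta+\langle F_j,\bar w_j\rangle, \tag{7}$$
$$|\rho_j\dot\theta_j-H'(\theta_j)|\le\|F_j\|. \tag{8}$$
Summing (7) over $j$ yields
$$\dot\zeta=-(cK+b)\zeta-b(b-\bar H)+\dot{\bar H}-c\sum_j\langle F_j,\bar w_j\rangle. \tag{9}$$
We also use the following identity for nonzero vectors $w,w'$ with norms $\rho,\rho'$:
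$$\langle\bar w',w'-w\rangle=\rho'-\rho+\omega,\qquad 0\le\omega=\rho(1-\langle \bar w,\bar w'\rangle)\le\frac{\|w'-w\|^2}{2\rho'}. \tag{10}$$

## Appendix B: Preliminary Lemmas

**Lemma 1 (Cross terms).** *There is an absolute $\gamma>0$ with the following property. Let $B=\varepsilon^{-\gamma}$ and $\mathcal R=\{W:\|W\|_\star\le B,\ \min_j\rho_j\ge1/B\}$, and suppose $\|W^*\|_\star\le B$. On $\mathcal R$ we have $\|R\|_\star\le\varepsilon$, and $\nabla^2X$ has operator norm at most $\varepsilon$ for both $\|\cdot\|_\star$ and $\|\cdot\|_F$.*

*Proof.* Let $\sigma_{jk}=\langle\bar w_j,\bar w_k\rangle$ and $\sigma^*_{jk}=\langle\bar w_j,w_k^*\rangle$. Then
$$\begin{aligned}R_j={}&cP_j\sum_{k\ne j}\big[\arcsin(\sigma_{jk})w_k-\arcsin(\sigma^*_{jk})w_k^*\big]\\&+c\,\bar w_j\sum_{k\ne j}\Big[\rho_k\big(\sqrt{1-\sigma_{jk}^2}-1\big)-\big(\sqrt{1-\sigma_{jk}^{*2}}-1\big)\Big].\end{aligned} \tag{11}$$
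Two supports share at most $2pr$ inputs. So each cosine in (11) is at most $CB^Cp$ in absolute value, and so is its derivative along any $Z$ with $\|Z\|_\star\le1$.

In coordinate $i$, the first sum has at most $D$ nonzero terms, each of size $CB^Cp/\sqrt r$. The second has at most $K$ terms, each of size $CB^Cp^2/\sqrt r$. The same bounds hold for their derivatives along $Z$. Since $Kp^2=pD\le\varepsilon^2$, both $\|R\|_\star$ and $\|\nabla^2X[Z]\|_\star$ are at most $CB^C\varepsilon^2\le\varepsilon$ for small $\gamma$.

The Frobenius bound follows because the spectral norm of a symmetric matrix is at most any of its induced norms. ∎

Let $h_0=\sum_j(u_j-w_j^*)$, and define $U^\circ$ by $u_j^\circ=u_j-P_jh_0/D$.

**Lemma 2 (Random weights).** *With probability $1-o(1)$, the following hold for all $j$ and all $\alpha\in\mathbb R^K$.*

*(a) $\|U\|_\star,\|W^*\|_\star\le3\sqrt\ell$, $\ \|P_jU\alpha\|+\|P_jW^*\alpha\|\lesssim\varepsilon D\|\alpha\|_\infty$, and $\|W^{*T}W^*-I\|\lesssim\varepsilon$.*

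*(b) $|\langle u_j,w_j^*\rangle|\le3\sqrt{\ell/r}$, $\ \|h_0\|_\infty\lesssim\sqrt{D/r}$, and $|\langle h_0,w_j^*\rangle+1|+|\langle h_0,u_j\rangle-1|\lesssim\varepsilon$.*

*(c) $\|R(U^\circ)\|_\star\lesssim\varepsilon\mu$.*

We call a pair $(W^*,U)$ *admissible* if both matrices have unit columns and (a) holds. The proof of (a) does not use the independence of $U$ from $W^*$.

*Proof.* A uniform unit vector $u\in\mathbb R^r$ satisfies $\mathbb Ee^{\langle u,a\rangle}\le e^{\|a\|^2/2r}$. With a union bound, this gives the first claim of (a) and the first two claims of (b). Given $w_j^*$, the variable $\langle h_0,w_j^*\rangle+1$ is centered and sub-Gaussian, with variance proxy at most $2\sum_k\|P_kw_j^*\|^2/r=2D/r$. The same argument applies to $u_j$. This proves (b).

*Proof of (a).* Condition on the absolute values of all entries. The signs remain independent and uniform. We use the matrix Bernstein inequality [19, Theorem 1.6]. For independent centered $d_1\times d_2$ matrices with $\|Z_k\|\le a$ and $v=\max\{\|\sum\mathbb EZ_kZ_k^T\|,\|\sum\mathbb EZ_k^TZ_k\|\}$, it states
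$$\Pr\Big\{\Big\|\sum Z_k\Big\|\ge t\Big\}\le(d_1+d_2)\exp\Big(\frac{-t^2/2}{v+at/3}\Big).$$
Remove column $j$ from $P_jW^*$. What remains has at most $D$ nonzero entries per row and $2pr$ per column, so its norm is $\tilde O(\sqrt{D/r+p})$. Since $K(D/r+p)\le2\varepsilon^2D^2$, the bound on $P_jW^*\alpha$ follows. The matrix $U$ is treated in the same way.

For the last claim, write $W^{*T}W^*-I$ as the sum of the centered outer products of the rows of $W^*$. Here $a,v\lesssim D/r$.

*Proof of (c).* By (b), $\|u_k^\circ\|=1+\tilde O(1/D)$. In (11), replace the norms by $1$, $\arcsin\sigma$ by $\sigma$, and $\sqrt{1-\sigma^2}-1$ by $-\sigma^2/2$. Each term changes by a relative amount $\tilde O(1/D)$, so the total change in $\|\cdot\|_\star$ is $\tilde O(p)$, and $p\le\varepsilon^2\mu$. The resulting column is
$$c\big(G_j-\tfrac12\langle G_j,u_j^\circ\rangle u_j^\circ\big),\qquad G_j=P_j\sum_{k\ne j}\big(\langle u_k^\circ,u_j^\circ\rangle u_k^\circ-\langle w_k^*,u_j^\circ\rangle w_k^*\big).$$
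It is enough to show $\sqrt r\|G_j\|_\infty\lesssim\varepsilon\mu$. For $i\in S_j$,
$$(G_j)_i=\sum_{i'\in S_j}u^\circ_{j,i'}Y_{i'},\qquad Y_{i'}=\sum_{k\in T_i\cap T_{i'}\setminus\{j\}}\big(u^\circ_{k,i}u^\circ_{k,i'}-w^*_{k,i}w^*_{k,i'}\big).$$

Consider first $i'=i$. We have $u^\circ_{k,i}=u_{k,i}+\tilde O(1/\sqrt{Dr})$, and the variables $u_{k,i}^2-w_{k,i}^{*2}$ are independent, centered and sub-exponential. Bernstein's inequality gives $|Y_i|\lesssim\sqrt D/r$.

For $i'\ne i$, condition on all absolute values and on the signs in row $i$. The summands are then independent. Let $n_{i'}=|T_i\cap T_{i'}\setminus\{j\}|$, so that $\sum_{i'}n_{i'}\le2pDr$. Row $i'$ of $(U^\circ,W^*)$ is the image of row $i'$ of $(U,W^*)$ under a linear map of norm at most $2$. Thus $u^\circ_{j,i'}Y_{i'}$ has sub-Gaussian norm $\tilde O(\sqrt{n_{i'}}\,r^{-3/2})$. For $k\ne j$, both $\mathbb Eu^\circ_{j,i'}u^\circ_{k,i'}$ and $\mathbb Eu^\circ_{j,i'}w^*_{k,i'}$ are $\tilde O(1/(Dr))$, so the summand has mean $\tilde O(n_{i'}D^{-1}r^{-3/2})$.

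Hoeffding's inequality and a union bound now give
$$\sqrt r\,\|G_j\|_\infty\lesssim\sqrt D/r+\sqrt{pD/r}+p\lesssim\varepsilon\mu.\qquad∎$$

## Appendix C: Key Lemmas on the Flow

Put $\tilde h=h-e^{-Dt}h_0$, and define the nondecreasing functions
$$N(t)=\int_0^t\max_k(|\theta_k|+|\lambda_k|),\qquad Q(t)=\int_0^t\|R\|_\star,\qquad J(t)=\max_k\int_0^t|\langle F_k,\bar w_k\rangle| .$$

**Lemma 3 (A priori bounds).** *Let $(W^*,U)$ be admissible and $T\le\ell^3$. Suppose $\min_j\rho_j\ge\ell^{-3}$ on $[0,T]$. Then, on $[0,T]$ and for all $i,j,\alpha$,*
$$\rho_j\le3,\qquad\|W\|_\star\lesssim1,\qquad\|P_jW\alpha\|\lesssim\varepsilon D\|\alpha\|_\infty,\qquad\int_0^T(\|F_j\|+|\zeta|)\lesssim\varepsilon, \tag{12}$$
$$\int_0^t|\zeta|\lesssim\frac1K+J,\qquad\sqrt r\int_0^t|\tilde h_i|\lesssim N+Q,\qquad\int_0^t\|P_j\tilde h\|\lesssim\varepsilon N+Q. \tag{13}$$

*Proof.* Work on the largest initial interval where $\|W\|_\star\le B$ and $\max_j\int_0^t\|F_j\|\le\sqrt\varepsilon$. There $\|R\|_\star\le\varepsilon$ by Lemma 1. The bounds (12) improve both conditions strictly, so this interval will be all of $[0,T]$.

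**Step 1: the mean term.** By (8), $\int|\dot{\bar H}|\lesssim1$. Integrating (9) gives the first bound in (13), and hence $\int|\zeta|\lesssim\sqrt\varepsilon$. Then (7) gives $\rho_j\le3$, and (6) gives $N\lesssim1$.

**Step 2: each $\lambda_j$ is almost nonnegative.** Let $y_j=b(\rho_j-1)+\bar H$, so that $y_j(0)\ge0$. By (7),
$$\dot y_j=-by_j+bH_j+b\zeta+b\langle F_j,\bar w_j\rangle+\dot{\bar H}.$$
By (8), $\dot H_k\ge-\ell^3\|F_k\|$ for every $k$. Therefore $y_j\ge-\tilde O(\sqrt\varepsilon)$. Since $\rho_j\lambda_j\ge y_j-\zeta$, there is a function $\chi\ge0$ with
$$\min_j\lambda_j\ge-\chi,\qquad\textstyle\int\chi=o(1). \tag{14}$$

**Step 3: an energy estimate on rows.** Let $I$ be either a single input, with $a_I=r^{-1/2}$, or a support $S_j$, with $a_I=\varepsilon$. In both cases admissibility gives
$$\|(U\alpha)_I\|+\|(W^*\alpha)_I\|\lesssim Da_I\|\alpha\|_\infty .$$
Define $\|Z\|_I^2=D^{-1}\sum_{i\in I}\sum_kZ_{ik}^2$. Then
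$$\|(Z\alpha)_I\|\le D\|Z\|_I\|\alpha\|_\infty,\qquad\|R\|_I\le\sqrt{|I|/r}\,\|R\|_\star\le a_I.$$

Let $\hat w_k$ solve $\frac d{dt}\hat w_k=c\theta_kw_k^*-\lambda_k\hat w_k$ with $\hat w_k(0)=u_k$, where $\theta_k$ and $\lambda_k$ come from the true flow. Then $\hat w_k$ is a combination of $u_k$ and $w_k^*$. By (14) and $N\lesssim1$, the coefficients are $\tilde O(1)$, and so is the time integral of their largest derivative. Thus $\hat h=\sum_k(\hat w_k-w_k^*)$ satisfies
$$\|\hat h_I\|+\int\big\|\tfrac d{dt}\hat h_I\big\|\lesssim Da_I.$$

Let $Z$ have columns $z_k=w_k-\hat w_k+P_k\hat h/D$. Since $\sum_kP_k$ is $D$ times the identity, $\sum_kz_k=h$, and
$$\dot z_k=-\lambda_kz_k-P_kh-R_k+D^{-1}P_k\big(\lambda_k\hat h+\tfrac d{dt}\hat h\big).$$
The term $-P_kh$ contributes $-\|h_I\|^2/D\le0$ to $\frac12\frac d{dt}\|Z\|_I^2$. Hence
$$\tfrac d{dt}\|Z\|_I\le\chi\|Z\|_I+\|R\|_I+D^{-1}\Big(\max_k|\lambda_k|\,\|\hat h_I\|+\big\|\tfrac d{dt}\hat h_I\big\|\Big).$$
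As $\|Z(0)\|_I\lesssim a_I$, Grönwall's inequality gives $\|Z\|_I\lesssim a_I$. So $\|W-\hat W\|_I\lesssim a_I$, and
$$\|(W\alpha)_I\|\lesssim Da_I\|\alpha\|_\infty. \tag{15}$$

**Step 4: the linear term.** Summing (6) gives
$$\tfrac d{dt}\tilde h=-D\tilde h+\sum_k(c\theta_kw_k^*-\lambda_kw_k-R_k),\qquad\tilde h(0)=0.$$
By (15), $\int_0^t\|\tilde h_I\|\lesssim a_IN+\sqrt{|I|/r}\,Q$, which is the rest of (13). Since $N\lesssim1$, $Q\lesssim\varepsilon$ and $\|(h_0)_I\|\lesssim Da_I$, we obtain $\int\|h_I\|\lesssim a_I$.

For $I=S_j$, this gives $\int\|F_j\|\lesssim\varepsilon$, and then $\int|\zeta|\lesssim\varepsilon$. For single inputs, (6) and (14) give $\|W\|_\star\lesssim1$. ∎

Give neuron $j$ the clock $\tau_j(t)=\int_0^t\rho_j^{-1}$. The neuron *commits* at the first time that $|\theta_j|\ge\sqrt\varepsilon$, with sign $s_j=\operatorname{sign}\theta_j$. It *stalls* if its clock reaches $\ell^2$ before it commits. Let $T_*$ be the smaller of $\ell^3$ and the first time at which a neuron stalls.

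**Lemma 4 (Committed neurons align).** *Let $(W^*,U)$ be admissible. The flow exists on $[0,T_*]$ and satisfies the hypothesis of Lemma 3 there. On this interval, $\theta_j$ keeps its sign after neuron $j$ commits. If $T_*=\ell^3$, then every neuron commits, and*
$$\max_j\|w_j-s_jw_j^*\|\le2\sqrt\varepsilon\ \text{ on }[5\ell^2,\ell^3],\qquad\int_{5\ell^2}^{\ell^3}|\nu|\lesssim\varepsilon. \tag{16}$$

*Proof.* Let $T\le T_*$ be any time up to which $\min_j\rho_j\ge\ell^{-3}$. After neuron $j$ commits, put
$$\vartheta(t)=s_j\theta_j(t)-\int_t^T\|F_j\|/\rho_j .$$
By (12), $0\le s_j\theta_j-\vartheta\le\sqrt\varepsilon/4$. By (8), $d\vartheta/d\tau_j\ge H'(s_j\theta_j)$. So $\vartheta$ starts above $\sqrt\varepsilon/2$ and never decreases.

We have $H'(\theta)\ge c^2\theta(\pi/2-\theta)$ on $[0,\pi/2]$. Hence
$$\frac{d\vartheta}{d\tau_j}\ge\frac{c^2}2\,\vartheta\Big(\frac\pi2-\vartheta\Big)\qquad\text{while }\vartheta\le\frac\pi2-\sqrt\varepsilon .$$
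After a further clock time $O(\ell)$, we therefore have $s_j\theta_j\ge\pi/2-\sqrt\varepsilon$ for the rest of $[0,T]$. Call the neuron *aligned* from then on.

Next we bound the norms from below. By (7), $\dot\rho_j\ge-b\rho_j+H_j-|\zeta|-\|F_j\|$, which gives $1/\rho_j\le2+b\tau_j$. Before alignment, $\tau_j\le\ell^2+O(\ell)$, so $\rho_j\ge\ell^{-2}$. After alignment, $H_j\ge b/2$, so $\rho_j\ge\ell^{-2}-\tilde O(\varepsilon)$. Thus no norm reaches $\ell^{-3}$. The flow stays in the interior of $\mathcal R$, where $L$ is $C^2$, and continues up to $T_*$.

If $T_*=\ell^3$, then $\rho_j\le3$ shows that all neurons are aligned by time $4\ell^2$. From then on $b-\varepsilon\le H_j\le b$, so $|\nu|\le|\zeta|+\varepsilon$. By (7), $|\rho_j-1|\lesssim\varepsilon$ after time $5\ell^2$. This gives (16). ∎

**Lemma 5 (Selection of signs).** *Suppose the conclusions of Lemma 2 hold, and let $T_0=c^{-1}\log(\varepsilon^{1/4}/\mu)\in[1,\ell]$. Then $T_*>T_0$. Every neuron with $|\xi_j|\ge\varepsilon^{1/8}\mu$ commits by time $T_0$, with the sign of $\xi_j$.*

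*Proof.* Let $\Theta(t)=\max_k\sup_{[0,t]}|\theta_k|$. Work on the largest initial part of $[0,\min\{T_0,T_*\}]$ where $\Theta(t)\le\ell\mu e^{ct}$. There $\Theta\lesssim\varepsilon^{1/4}$. By (6), (7), (12) and (13),
$$\max_k|\rho_k-1|+\int_0^t\max_k|\lambda_k|\ \lesssim\ \Theta^2+\frac1K+J\ \lesssim\ \sqrt\varepsilon. \tag{17}$$
In particular, $\|w_k-u_k\|\le3N+\int\|F_k\|=o(1)$. So the segment from $W$ to $U^\circ$ lies in $\mathcal R$.

Let $E$ have columns $E_k=w_k-u_k^\circ-e^{-Dt}P_kh_0/D$, and put $\tilde F_k=-P_k\tilde h-R_k$. Then
$$\dot E_k=c\theta_kw_k^*-\lambda_kw_k+\tilde F_k,\qquad E_k(0)=0.$$
By (12) and (13), $\|E\|_\star\lesssim N+Q$. Lemmas 1 and 2(c) give
$$\|R\|_\star\le\|R(U^\circ)\|_\star+\varepsilon\|W-U^\circ\|_\star\lesssim\varepsilon(\mu+N+Q+e^{-Dt}). \tag{18}$$
Integrate (18), absorb the term in $Q$, and use (13). This yields
$$Q+\int_0^t\|\tilde F_k\|\lesssim\varepsilon(\mu+N).$$

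By Lemma 2(b), $|\langle h_0,w_k\rangle|\lesssim1+\sqrt D\,\|E_k\|$. Since $F_k=\tilde F_k-e^{-Dt}P_kh_0$,
$$J\lesssim\varepsilon(\mu+N)+\frac1D+\frac{\mu+N}{\sqrt D}\lesssim\mu+\varepsilon N.$$
The first inequality in (17) now gives $N\lesssim\Theta+\mu+\varepsilon N$. Hence $N\lesssim\mu e^{ct}$.

Let $q_j=\langle w_j,w_j^*\rangle=\rho_j\sin\theta_j$. By (6),
$$\dot q_j=cq_j-e^{-Dt}\langle h_0,w_j^*\rangle+\psi_j,\qquad\psi_j=c(\theta_j-q_j)-\lambda_jq_j+\langle\tilde F_j,w_j^*\rangle .$$
The preceding bounds give $\int_0^t|\psi_j|\lesssim\sqrt\varepsilon\,\mu e^{ct}$. Summing over unit time intervals gives $\int_0^te^{-cu}|\psi_j(u)|\,du\lesssim\sqrt\varepsilon\,\mu$. With Lemma 2(b),
$$e^{-ct}q_j(t)=\langle u_j,w_j^*\rangle+\frac{1-e^{-(D+c)t}}{D+c}+\tilde O(\sqrt\varepsilon\,\mu). \tag{19}$$

Thus $\Theta\le8\sqrt\ell\,\mu e^{ct}$, which improves the assumed bound. By (17), no clock exceeds $2\ell$. So the interval is $[0,T_0]$, and $T_*>T_0$.

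At $t=T_0$, (19) reads $q_j=\varepsilon^{1/4}\big(\xi_j/\mu+\tilde O(\sqrt\varepsilon)\big)$. If $|\xi_j|\ge\varepsilon^{1/8}\mu$, then $\operatorname{sign}(\xi_j)\,\theta_j\ge\varepsilon^{3/8}/4>\sqrt\varepsilon$. The neuron has therefore committed, and by Lemma 4 its sign is that of $\xi_j$. ∎

**Lemma 6 (No neuron stalls).** *With probability $1-o(1)$, a random pair $(W^*,U)$ is admissible and has $T_*=\ell^3$.*

*Proof.* Fix $j$. Condition on $W^*$, on all $u_k$ with $k\ne j$, and on the direction of the part of $u_j$ orthogonal to $w_j^*$. The remaining variable $\langle u_j,w_j^*\rangle$ has density at most $\sqrt r$. Consider the values of this variable for which the pair is admissible and neuron $j$ stalls at $T_*$. We show that any two of them differ by at most $e^{-\ell^2/2}$. The lemma then follows from $K\sqrt r\,e^{-\ell^2/2}=o(1)$.

Let $W$ and $W'$ be the two flows, with stalling times $T\le T'$. Both satisfy (12) on $[0,T]$. Put $Z=W'-W$, and work on the largest initial part of $[0,T]$ where $\|Z\|_F\le\varepsilon^{1/4}$. The segment between the flows lies in $\mathcal R$, and
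$$\dot z_k=A_kz_k+(\nu'-\nu)\bar w_k'-P_k\sum_lz_l-(R_k'-R_k). \tag{20}$$
Here $-A_k$ is the average of the Hessian (5) over the segment from $w_k$ to $w_k'$, with $\nu$ held at its value for $W$.

**Step 1: neuron $j$ has the largest expansion rate.** Since $|\theta_j|\le\sqrt\varepsilon$, we have $H_j\le\varepsilon$. Subtracting two copies of (7) gives $\rho_k\ge\rho_j-\tilde O(\varepsilon)$ for all $k$. Define
$$\Lambda=\frac{1-\bar H}{\rho_j}-b,\qquad\Gamma(t)=\exp\int_0^t\Lambda .$$
Below, $\chi$ denotes a function of size $\tilde O(\varepsilon^{1/4}+|\zeta|)$, so $\int\chi\lesssim\varepsilon^{1/4}$. We have $c+\nu=1-\bar H+\zeta$, and the angle of neuron $j$ is $\tilde O(\varepsilon^{1/4})$ along the segment. So (5) gives
$$A_k\preceq(\Lambda+\chi)I,\qquad\|A_k\|\lesssim1+|\zeta|,\qquad\|A_jw_j^*-\Lambda w_j^*\|\le\chi. \tag{21}$$

**Step 2: an upper bound on the separation.** By (10) and $\sum_k(\rho_k'-\rho_k)=-(\nu'-\nu)/c$,
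$$\begin{aligned}(\nu'-\nu)\sum_k\langle\bar w_k',z_k\rangle&\le-\frac{(\nu'-\nu)^2}c+\ell^3|\nu'-\nu|\,\|Z\|_F^2\\&\le-(\nu'-\nu)^2+\ell^6\|Z\|_F^4 .\end{aligned}$$
The third term in (20) is dissipative, and Lemma 1 bounds the fourth. Hence
$$\tfrac12\tfrac d{dt}\|Z\|_F^2\le(\Lambda+\chi)\|Z\|_F^2-(\nu'-\nu)^2 .$$
With $Z_0=\|Z(0)\|_F$, this gives
$$\|Z\|_F\le2\Gamma Z_0,\qquad\int\frac{(\nu'-\nu)^2}{\Gamma^2}\le Z_0^2. \tag{22}$$

**Step 3: a matching lower bound.** Let $Y$ have columns $Y_k=\mathbf 1_{k=j}\,w_j^*-P_kw_j^*/D$, and put $\psi=\langle Z,Y\rangle$. The subtracted part of $Y$ has Frobenius norm $D^{-1/2}\le\varepsilon$. Since $\sum_kY_k=0$, the third term of (20) does not contribute to $\dot\psi$. By (12),
$$\Big|\sum_k\langle\bar w_k',Y_k\rangle\Big|\le|\theta_j'|+\frac1D\Big\|P_j\sum_k\bar w_k'\Big\|\lesssim\sqrt\varepsilon .$$
Together with (21), this gives
$$|\dot\psi-\Lambda\psi|\le\chi\|Z\|_F+\tilde O(\sqrt\varepsilon)\,|\nu'-\nu| .$$
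By (22) and the Cauchy–Schwarz inequality, $|\psi/\Gamma-\psi(0)|\lesssim\varepsilon^{1/4}Z_0$. Both initial angles are at most $\sqrt\varepsilon$ in absolute value, so $|\psi(0)|\ge0.9Z_0$. Therefore
$$|\psi|\ge\tfrac12\Gamma Z_0\ge\tfrac14\|Z\|_F .$$

**Step 4: conclusion.** Neuron $j$ has not committed in either flow, so $|\psi|\le6\sqrt\varepsilon+\varepsilon\|Z\|_F$. It follows that $\|Z\|_F\le30\sqrt\varepsilon<\varepsilon^{1/4}$. So the estimates hold on all of $[0,T]$, and $\Gamma(T)Z_0\le1$.

Finally, divide (7) by $\rho_j$ and integrate. This gives
$$\log\Gamma(T)=c\,\tau_j(T)+\log\rho_j(T)+o(1)\ge c\ell^2-3\log\ell-1\ge\ell^2/2 .$$
Thus $Z_0\le e^{-\ell^2/2}$. ∎

## Appendix D: Local Analysis

For $s\in\{\pm1\}^K$, define the convex set
$$\mathcal N_s=\Big\{W:\ \max_j\|w_j-s_jw_j^*\|\le\varepsilon^{1/4},\ \|W\|_\star\le B\Big\}\subset\mathcal R .$$

**Lemma 7 (Critical points).** *Let $W^*$ satisfy Lemma 2(a). For $W,W'\in\mathcal N_s$,*
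$$\langle\nabla L(W')-\nabla L(W),W'-W\rangle\ge\big(\tfrac13-|\nu|-|\nu'|\big)\|W'-W\|_F^2. \tag{23}$$
*The set $\mathcal N_s$ contains at most one critical point. At such a point, $\nu=o(1)$ and $L=(2+o(1))\,n(s)/D$, uniformly in $s$.*

*Proof.* By (5) and Lemma 1, the Hessian of $\sum_jV_j+X$ is at least $b-\varepsilon\ge1/3$ on $\mathcal N_s$. The term $\frac12\|h\|^2$ is convex. Apply (10) in both directions to the remaining term $\nu^2/2c$. Its contribution to the left side of (23) is at least
$$(\nu'-\nu)^2/c-(|\nu|+|\nu'|)\|W'-W\|_F^2 .$$
This proves (23).

Now let $W\in\mathcal N_s$ be critical. Put $\Delta=W-W^*\operatorname{diag}(s)$ and $\mathcal S=\|\Delta\|_F+\sqrt D\|h\|$. Note that $\sum_j\|P_jh\|^2=D\|h\|^2$. Since $\kappa$ is even in each argument, $X$, every $V_j$ and their gradients vanish at $W^*\operatorname{diag}(s)$. So Lemma 1 and (5) give
$$\|R\|_F\le\varepsilon\|\Delta\|_F,\qquad|X|\le\varepsilon\|\Delta\|_F^2,\qquad\nabla^2V_j=I-c\,w_j^*w_j^{*T}+o(1)\ \text{ on }\mathcal N_s. \tag{24}$$

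At a critical point, (7) reads
$$b(\rho_j-1)-\nu=\beta_j:=H_j-b+\langle F_j,\bar w_j\rangle .$$
We have $|H_j-b|=O(\|\Delta_j\|^2)$, $\langle h,\bar w_j\rangle=s_j\langle h,w_j^*\rangle+o(\|P_jh\|)$ and $\|W^{*T}h\|\le2\|h\|$. Hence $\|\beta\|=o(\mathcal S)$. Multiplying the last display by $\rho_j-1$ and summing gives
$$b\|\rho-\mathbf 1\|^2+\nu^2/c=\langle\beta,\rho-\mathbf 1\rangle .$$
So $\|\rho-\mathbf 1\|=o(\mathcal S)$, and then $\sqrt K|\nu|\le\|\beta\|+b\|\rho-\mathbf 1\|=o(\mathcal S)$.

Also $s_j\langle\Delta_j,w_j^*\rangle=\rho_j-1+O(\|\Delta_j\|^2)$. By (24), the equations $\nabla V_j-\nu\bar w_j+P_jh+R_j=0$ therefore reduce to
$$\sum_j\|\Delta_j+P_jh\|^2=o(\mathcal S^2).$$
In particular, $\|\Delta\|_F=(1+o(1))\sqrt D\|h\|$. Sum the vectors $\Delta_j+P_jh$ over $j$, and recall that each input belongs to $D$ supports. This gives
$$\Big\|(D+1)h+2\sum_{j:\,s_j=-1}w_j^*\Big\|=o(D\|h\|).$$
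By Lemma 2(a), $D\|h\|=(2+o(1))\sqrt{n(s)}$. So $\mathcal S=O(\sqrt{K/D})$ and $\nu=o(1)$. By (4) and (24),
$$L=\big(\tfrac12+o(1)\big)\|\Delta\|_F^2=(2+o(1))\,n(s)/D .$$
Uniqueness follows from (23), because $\nu=o(1)$ at every critical point. ∎

**Lemma 8 (Final convergence).** *Let $(W^*,U)$ be admissible with $T_*=\ell^3$, and let $s$ be the vector of committed signs. The flow converges to a critical point $W^s$ in the interior of $\mathcal N_s$, at the rate stated in Theorem 2, and $\nabla^2L(W^s)\succeq I/4$.*

*Proof.* By (23), $\nabla^2L\succeq(\frac13-2|\nu|)I$ on $\mathcal N_s$. So on $[5\ell^2,\ell^3]$,
$$\tfrac d{dt}\|\nabla L\|_F\le-\big(\tfrac13-2|\nu|\big)\|\nabla L\|_F .$$
The gradient is at most $d^C$ on $\mathcal R$. By (16), there is a time $t_1\in[\ell^3-1,\ell^3]$ with $|\nu|\lesssim\varepsilon$ and $\|\nabla L\|_F\le d^{-2}$.

The Frobenius ball of radius $1/d$ about $W(t_1)$ lies in $\mathcal N_s$, and $\nu$ varies by at most $\varepsilon$ from its central value there. Hence $\nabla^2L\succeq I/4$ on the ball. While the flow is in the ball, its speed is at most $d^{-2}e^{-(t-t_1)/4}$. It therefore travels at most $4d^{-2}$, never leaves the ball, and converges at the stated rate. ∎

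## Appendix E: Proofs of the Theorems

**Proof of Theorem 1.** Let $W^*$ satisfy Lemma 2(a). For any $s$, the initialization $W^*\operatorname{diag}(s)$ is admissible, and every neuron commits at time $0$ with sign $s_j$. So no neuron stalls. Lemma 8 provides $W^s$, and Lemma 7 gives $f(W^s)=L(W^s)/(4K^2)$ as claimed. For $s=(1,\dots,1)$, uniqueness gives $W^s=W^*$. ∎

**Proof of Theorem 2.** Convergence follows from Lemmas 6–8, and (2) follows from Lemma 5.

Let $x_0=\sqrt r/D=\sqrt{d/(pK^2)}$. The variables $G_j=\sqrt r\,\langle u_j,w_j^*\rangle$ are independent, with density proportional to $(1-t^2/r)^{(r-3)/2}$. We have $\sqrt r\,\xi_j=G_j+x_0$ and $\sqrt r\,\mu=1+x_0$. By (2), with probability $1-o(1)$, the count $n(s)$ lies between two binomial variables with $K$ trials and parameters
$$\pi_\pm=\Pr\big\{G_1\le-x_0\pm\varepsilon^{1/8}(1+x_0)\big\}.$$

If $x_0>3\sqrt\ell$, the sub-Gaussian tail bound gives $K\pi_+=o(1)$ and $m=o(1)$.

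Suppose $x_0\le3\sqrt\ell$. On $|t|\le\ell$, the density of $G_1$ is $1+o(1)$ times the normal density. The mass outside this interval is at most $2e^{-\ell^2/2}$, and $\varepsilon^{1/8}(1+x_0)^2=o(1)$. So $K\pi_\pm=(1+o(1))m$.

In both cases $(1-\pi_\pm)^K=e^{-m}+o(1)$, which proves (3). If $m\to\infty$, Chebyshev's inequality gives $n(s)=(1+o(1))m$ with probability $1-o(1)$, and Theorem 1 gives the generalization error. ∎

**Proof of Corollary 1.** We have $x_0^2=2(p_c/p)\log K$, and $\Phi(-x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ as $x\to\infty$. So $m\to0$ when $p\le p_c$, and $m\to\infty$ when $p\ge(1+\delta)p_c$. ∎

**Proof of Corollary 2.** The initialization has the same law as $U$, so the pair is admissible with probability $1-o(1)$. Its $j$th overlap is $\sum_i|u_{j,i}||w^*_{j,i}|$. Write both unit vectors as normalized Gaussian vectors. Bernstein's inequality then shows that all $K$ overlaps equal $2/\pi+o(1)$ with probability $1-o(1)$. Thus every neuron commits at time $0$ with a positive sign, and Lemmas 7 and 8 apply. ∎

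**Proof of Theorem 3.** Since $m=O(1)$, we have $K(\pi_+-\pi_-)=o(1)$. So with probability $1-o(1)$, Lemma 2 holds and $|\xi_j|\ge\varepsilon^{1/8}\mu$ for all $j$. The flow then converges to $W^s$ with $s=\operatorname{sign}\xi$.

Interpolate the iterates linearly, with time $\eta$ per step, and write $\dot W=-\nabla L(W)-\Xi$. On $\mathcal R$, the gradient and Hessian of $L$ and the second moment of a one-sample gradient are all at most $d^C$. Suppose an iterate has $\|W\|_\star\le B/2$ and $\min_j\rho_j\ge2/B$. For large $A'$, Chebyshev's inequality shows that the next step stays in $\mathcal R$ and has $\|\Xi\|_F\le d^{-A}$ throughout, except with conditional probability $4d^{C+2A-2A'}$. These probabilities sum to $o(1)$ over the at most $\ell^3d^{A'}$ steps.

Up to the first exceptional step, $\|\Xi\|_\star\le\varepsilon\mu$. The proofs of Lemmas 3–5 use $R$ only through the bound $\|R\|_\star\lesssim\varepsilon$ and the final bound in (18). They therefore remain valid with $R+\Xi$ in place of $R$. By induction, every iterate satisfies the conditions of the previous paragraph. All neurons commit by time $T_0$ with signs $s$, and (16) holds up to the final time, which is at least $\ell^3-1$.

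For $t\ge5\ell^2$, apply (23) to $W(t)$ and $W^s$:
$$\tfrac d{dt}\|W-W^s\|_F\le-(0.3-|\nu|)\,\|W-W^s\|_F+d^{-A}.$$
By (16) and Grönwall's inequality, the final distance is at most $4d^{-A}$. ∎
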